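\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]

\title{Convergence of Griddy Gibbs sampling and other perturbed Markov chains, uniformly in the mixing time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Griddy Gibbs sampler replaces each conditional density of a Gibbs sampler by an interpolant, and so changes the invariant measure. Dinh, Rundell and Buzzard bounded this change in $L^p$, $2\le p\le\infty$, by a constant times the error of the transition kernel. Their constant is not explicit, and it can be arbitrarily large when the exact chain mixes slowly.

In this paper, we show that the rate of mixing plays no role once the error is measured in relative terms. If the time reversal of a Markov kernel is dominated by a measure of mass $M$, then a perturbation of relative size $\epsilon\le 1/25$ changes the invariant density by a factor of at most $e^{25M\epsilon}$ almost everywhere. A second explicit estimate holds for all $\epsilon$. For a Gibbs sampler on $[0,1]^d$ with conditional densities at most $B$, one may take $M=B^{d-1}$. We obtain explicit $L^p$ estimates for all $1\le p\le\infty$, and show that the piecewise constant Griddy Gibbs sampler attains the order $M\epsilon$. The result extends O'Cinneide's entrywise perturbation bound from finite to general state spaces, with $M$ in place of the number of states.
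\end{abstract}

\section{Introduction}

Many computations in statistics and in the sciences require samples from a distribution $\pi$ whose density $\hat\pi$ is expensive to evaluate and has several modes. Gibbs sampling turns this task into a sequence of one-dimensional ones, but the one-dimensional conditional distributions can seldom be sampled exactly. The Griddy Gibbs method of Ritter and Tanner \cite{RT} samples instead from interpolants built on a grid. The exact kernel $P$ is thereby replaced by a kernel $Q$, and one has to know how far the invariant measure $\eta$ of $Q$ is from $\pi$.

Dinh, Rundell and Buzzard \cite[Theorem 4.3]{DRB} proved that, on a domain of finite volume and for $2\le p\le\infty$,
\begin{equation}\label{DRB}
\|\hat\pi-\hat\eta\|_p\le C(\pi)\|P-Q\|_p\qquad\text{whenever }\|P-Q\|_p<\delta(\pi).
\end{equation}
They assume no rate of convergence for $P$. A rate nevertheless enters through $C(\pi)$ and $\delta(\pi)$, which come from a compactness argument for the inverse of $I-P$. In Section~\ref{sec:abs} we show that $C(\pi)$ is unbounded even among targets on the unit square with conditional densities at most $2$.

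To our knowledge, the other perturbation bounds available on general state spaces also depend on the rate of mixing. Those of Mitrophanov \cite{Mi}, Rudolf and Schweizer \cite{RS}, and Negrea and Rosenthal \cite{NR} multiply the one-step error by a mixing or relaxation time. The square root of such a time suffices in the relative entropy bounds of Birrell and Rey-Bellet \cite{BR}, and in the bounds for spin systems of Lin, Liu and Smith \cite{LLS} and Lin, Smith and Zhao \cite{LSZ}. For a multimodal target, either factor can be exponential in the height of the barriers. The survey \cite[Section 19.2.3]{RSQ} points out this weakness of one-step error analysis.

Finite chains admit a bound of another kind. O'Cinneide \cite{OC} showed that if the entries of an irreducible $N\times N$ stochastic matrix change by factors between $e^{-\epsilon}$ and $e^{\epsilon}$, then each stationary probability changes by a factor of at most $e^{2N\epsilon}$, however slowly the chain mixes. Refinements for finite chains are given in \cite{SV,TVW}. This bound says nothing about a continuous state space, and it is lost under discretization because $N\to\infty$.

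In this paper, we prove such a bound on general state spaces. The number of states is replaced by the mass $M$ of a measure that dominates the time-reversed kernel. Our main results for a Griddy Gibbs sampler with relative error $\epsilon$ per sweep are the following.

\begin{enumerate}
\item There is a unique invariant measure, and $\hat\eta/\hat\pi$ is bounded above and below in terms of $M$ and $\epsilon$ alone. We need no lower bound on the conditional densities, no bound on the volume of the domain, and no smallness of $\epsilon$.
\item If $\epsilon\le1/25$, then $|\log(\hat\eta/\hat\pi)|\le25M\epsilon$ almost everywhere. Hence
\[
\|\hat\pi-\hat\eta\|_p\le(e^{25M\epsilon}-1)\|\hat\pi\|_p,\qquad1\le p\le\infty.
\]
The number $M$ is computed from upper bounds on the conditional densities.
\item The order $M\epsilon$ is attained, in every dimension $d\ge 2$, by piecewise constant interpolation.
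\end{enumerate}

For example, if $\log\hat\pi$ is $L$-Lipschitz on a cube of fixed dimension, then a grid of size polynomial in $L$ gives any prescribed accuracy. Bounds involving a power of the relaxation time can require a grid of exponential size.

The proof compares the flux of the two chains across the level sets of $\hat\eta/\hat\pi$. The balance of flux across a cut is classical \cite{Ke}, and sweeping through the level sets of a density is familiar from conductance arguments \cite{LS}. The new step is to show that every band of levels of logarithmic width comparable to $\epsilon$ uses up a fixed amount of the dominating measure, so that there are only $O(M)$ such bands. Reversibility is not needed.

Our hypothesis on the error is of a different type from that in \eqref{DRB}. This is unavoidable, since no estimate in terms of $M$ and $\|P-Q\|_p$ alone is possible. Theorem~\ref{mixed} allows both types of error and contains \eqref{DRB} as a special case. We also note that $M$ can be exponential in the dimension, so the square-root bounds above remain preferable for rapidly mixing chains in high dimension.

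Section 2 sets up the notation and computes $M$ for the Gibbs sampler. Section 3 proves the main theorem, and Section 4 applies it to Griddy Gibbs and other samplers. Section 5 gives a rate of convergence for targets on $\RR^d$. Section 6 contains the examples showing sharpness.

\section{Mathematical framework}

Let $D$ be a measurable space with a countably generated $\sigma$-algebra, and let $P$ be a Markov kernel on $D$ with invariant probability measure $\pi$. Throughout, we assume that $P$ is ergodic:
\begin{equation}\label{erg}
P^n(x,\cdot)\to\pi\quad\text{in total variation, for every }x\in D.
\end{equation}
No rate is assumed. If the convergence is known only for $\pi$-a.e.\ $x$, as in \cite{DRB}, one restricts $P$ to an absorbing set of full measure on which it holds. Kernels act on measures and densities from the right. A hat denotes a Lebesgue density, and $\|\cdot\|_p$ refers to Lebesgue measure.

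\subsection{Relative error and domination}

A Markov kernel $Q$ has \emph{relative error at most} $\epsilon>0$ if
\begin{equation}\label{rel}
e^{-\epsilon}P(x,A)\le Q(x,A)\le e^{\epsilon}P(x,A)\qquad\text{for all }x\text{ and }A.
\end{equation}

We write $(X,Y)$ for a pair with law $\pi(dx)P(x,dy)$, so that $X$ and $Y$ both have law $\pi$. For $0<\alpha\le1$ and $M<\infty$, we call $P$ \emph{$(M,\alpha)$-dominated} if there is a measure $\mu$ with $\mu(D)\le M$ such that
\begin{equation}\label{dom}
\PP(X\in A,\ Y\in B)\le\big(\mu(A)+1-\alpha\big)\,\pi(B)\qquad\text{for all }A,B.
\end{equation}
If $R(y,\cdot)$ is the law of $X$ given $Y=y$, then \eqref{dom} follows from $R(y,A)\le\mu(A)+1-\alpha$. The main case is $\alpha=1$. Smaller values of $\alpha$ allow a singular part, such as the rejections of a Metropolis chain.

Condition \eqref{dom} is a quantitative form of Doeblin's hypothesis \cite[Chapter V]{Do} for the reversed chain. It limits how sharply one step can concentrate, and the values of $M$ and $\alpha$ do not in general bound the mixing time. For instance, every chain on $N$ states is $(N,1)$-dominated, with $\mu$ the counting measure.

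\subsection{Gibbs and Griddy Gibbs transitions}

Let $d\ge2$, let $\hat\pi$ be a density on $\RR^d$, and let $D=\{\hat\pi>0\}$. We assume that the conditional densities
\[
P_i(x)=\frac{\hat\pi(x)}{\int\hat\pi(x_1,\dots,x_{i-1},s,x_{i+1},\dots,x_d)\,ds}
\]
are defined on every coordinate line that meets $D$. The Gibbs kernel has density
\[
P(x,y)=\prod_{i=1}^dP_i(y_1,\dots,y_i,x_{i+1},\dots,x_d).
\]
The Griddy Gibbs kernel $Q$ is the same product with $P_i$ replaced by an approximation $Q_i$, again a probability density in its $i$th variable. If
\begin{equation}\label{reli}
e^{-\epsilon_i}P_i\le Q_i\le e^{\epsilon_i}P_i,\qquad1\le i\le d,
\end{equation}
then \eqref{rel} holds with $\epsilon=\epsilon_1+\dots+\epsilon_d$. The $Q_i$ need not be the conditional densities of any joint distribution.

\begin{lem}\label{gibbsM}
Let $1\le r<d$ be such that $x_1,\dots,x_r$ are conditionally independent under $\pi$ given the other coordinates; $r=1$ is always allowed. Suppose that $P_i(x)\le g_i(x_i)$ for $i>r$, where each $g_i$ is integrable. Then the Gibbs kernel is $(M,1)$-dominated with
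\[
M=\prod_{i>r}\|g_i\|_1.
\]
In particular, if $D\subset[0,1]^d$ and $P_i\le B$ for $i\ge2$, one may take $M=B^{d-1}$.
\end{lem}

\begin{proof}
Each coordinate update is reversible with respect to $\pi$. The reversal of a sweep is therefore the sweep in the opposite order, which has density
\[
R(y,x)=\prod_{i=1}^dP_i(y_1,\dots,y_{i-1},x_i,\dots,x_d).
\]
By conditional independence, its last $r$ updates draw $(x_1,\dots,x_r)$ from the conditional density $\hat\pi(x_1,\dots,x_r\mid x_{r+1},\dots,x_d)$, which does not involve $y$. Thus \eqref{dom} holds with $\alpha=1$ and
\[
\mu(dx)=\hat\pi(x_1,\dots,x_r\mid x_{r+1},\dots,x_d)\prod_{i>r}g_i(x_i)\,dx.
\]
Integrating first in $x_1,\dots,x_r$ gives $\mu(D)\le M$.
\end{proof}

In a hierarchical model, the first $r$ coordinates can be the local parameters. Then the product defining $M$ has one factor for each global parameter only.

\section{Existence, uniqueness, and pointwise bounds for the invariant measure}

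We first suppose that $Q$ has a positive invariant density $f$ with respect to $\pi$, and bound the quantity
\[
\osc\log f=\log\frac{\operatorname{ess\,sup}f}{\operatorname{ess\,inf}f}\in[0,\infty].
\]
Lemma~\ref{flux} records what invariance says about the level sets of $f$. Lemma~\ref{small} treats small errors and Lemma~\ref{large} treats arbitrary ones. The density is then constructed by a limiting argument.

\subsection{Supporting lemmas on level sets}

In this subsection, $Q$ satisfies \eqref{rel} and has an invariant probability measure $\eta=f\pi$ with $0<f<\infty$. We put $\kappa=e^{2\epsilon}$ and, for $t>0$,
\[
E_t^\uparrow=\{f(X)\le t<f(Y)\},\qquad E_t^\downarrow=\{f(Y)\le t<f(X)\}.
\]

\begin{lem}\label{flux}
For every measurable $B$ and every $t>0$:
\begin{itemize}
\item[(a)] $e^{-\epsilon}\int_Bf\,d\pi\le\EE[f(X);Y\in B]\le e^{\epsilon}\int_Bf\,d\pi$.
\item[(b)] $\PP(E_t^\uparrow)=\PP(E_t^\downarrow)$, and this number is positive if $0<\pi(f>t)<1$.
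\item[(c)] $0\le\EE[f(X)-t;E_t^\downarrow]\le\EE[\kappa f(X)-t;E_t^\uparrow]$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{rel},
\begin{equation}\label{sandwich}
e^{-\epsilon}f(x)\pi(dx)P(x,dy)\le\eta(dx)Q(x,dy)\le e^{\epsilon}f(x)\pi(dx)P(x,dy).
\end{equation}
Evaluating on $D\times B$ and using $\eta Q=\eta$ gives (a).

Let $G=\{f>t\}$. A probability measure on $D\times D$ with equal marginals gives the same mass to $G\times G^c$ and $G^c\times G$. For the law of $(X,Y)$, this is the equality in (b). If both masses vanish, the stationary $P$-chain almost surely never leaves $G$, and \eqref{erg} forces $\pi(G)\in\{0,1\}$.

The same balance for $\eta(dx)Q(x,dy)$, together with \eqref{sandwich}, gives
\[
\EE[f(X);E_t^\downarrow]\le\kappa\,\EE[f(X);E_t^\uparrow].
\]
Subtracting $t\,\PP(E_t^\downarrow)=t\,\PP(E_t^\uparrow)$ proves (c).
\end{proof}

The next lemma is the central step. The flux in (b) may be extremely small, but the proof uses only that it is not zero.

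\begin{lem}\label{small}
If $P$ is $(M,\alpha)$-dominated and $\epsilon\le\alpha/25$, then
\[
\osc\log f\le25M\epsilon/\alpha^2.
\]
\end{lem}

\begin{proof}
Fix $t$ with $\operatorname{ess\,inf}f<t<\operatorname{ess\,sup}f$, and let $B=\{t/\kappa<f\le t\}$. On $E_t^\uparrow$, the quantity $\kappa f(X)-t$ is positive only if $X\in B$. Lemma~\ref{flux}(b),(c) therefore give
\begin{equation}\label{band}
0<\EE[(f(X)-t)^+;\,f(Y)\le t]\le\int_B(\kappa f-t)\,d\pi.
\end{equation}
In particular $\pi(B)>0$. Let $\nu$ be the law of $X$ given $Y\in B$, and let $\bar f=\pi(B)^{-1}\int_Bf\,d\pi\le t$. Since $B\subset\{f\le t\}$, inequality \eqref{band} and Lemma~\ref{flux}(a) yield
\[
\int(f-t)^+d\nu\le\kappa\bar f-t,\qquad\int f\,d\nu\ge e^{-\epsilon}\bar f.
\]
Using $|u|=2u^+-u$, we obtain
\begin{equation}\label{conc}
\int|f-t|\,d\nu\le(2\kappa-e^{-\epsilon})\bar f-t\le\beta t,\qquad\beta:=2e^{2\epsilon}-e^{-\epsilon}-1.
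\end{equation}
As a function of $\epsilon$, $\beta$ is convex, vanishes at $0$, and is less than $0.206$ at $1/25$. Hence $0<\beta\le5.15\,\epsilon$.

Put $w=2\beta/\alpha\le0.412$ and
\[
\phi_t=\big(w-|f/t-1|\big)^+.
\]
By \eqref{conc}, $\int\phi_t\,d\nu\ge w-\beta$. By \eqref{dom}, $\nu(\phi_t>s)\le\mu(\phi_t>s)+1-\alpha$. Integrating the last inequality over $0<s<w$ gives
\begin{equation}\label{charge}
\int\phi_t\,d\mu\ge w-\beta-(1-\alpha)w=\beta.
\end{equation}

We now integrate over the levels. For every $z>0$, the substitution $v=z/t-1$ shows that
\[
\int_0^\infty\big(w-|z/t-1|\big)^+\frac{dt}t=\int_{-w}^w\frac{w-|v|}{1+v}\,dv=\int_0^w\frac{2(w-v)}{1-v^2}\,dv\le\frac{w^2}{1-w^2}.
\]
Integrate \eqref{charge} against $dt/t$ between $\operatorname{ess\,inf}f$ and $\operatorname{ess\,sup}f$. Tonelli's theorem gives $\beta\osc\log f\le Mw^2/(1-w^2)$, that is,
\[
\osc\log f\le\frac{4\beta M}{\alpha^2(1-w^2)}\le\frac{20.6}{0.83}\,\frac{M\epsilon}{\alpha^2}\le\frac{25M\epsilon}{\alpha^2}.\qedhere
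\]
\end{proof}

For large $\epsilon$, inequality \eqref{conc} no longer prevents $\nu$ from lying far below the level $t$. We then consider several bands at once.

\begin{lem}\label{large}
If $P$ is $(M,1)$-dominated, then for every $\epsilon>0$,
\[
\osc\log f\le560(1+2\epsilon)e^{6\epsilon}M.
\]
\end{lem}

\begin{proof}
Let $b=2\kappa$ and, for $j\in\mathbb Z$,
\[
S_j=\{b^{j-1}<f\le b^j\},\qquad m_j=\pi(S_j),\qquad c_j=\PP(E_{b^j}^\uparrow).
\]
Put $p_j=\PP(X\in S_j,\ f(Y)>b^j)$. On $E^\uparrow_t$ with $t=b^j$, the quantity $\kappa f(X)-t$ is at most $(\kappa-1)t$ if $X\in S_j$, and at most $-t/2$ otherwise. Lemma~\ref{flux}(c) gives $0\le(\kappa-1)p_j-(c_j-p_j)/2$, so
\begin{equation}\label{near}
c_j/b\le p_j\le m_j.
\end{equation}
By \eqref{near} and Lemma~\ref{flux}(b), the set $J=\{j:m_j>0\}$ consists of consecutive integers. Hence $\osc\log f\le|J|\log b$.

Let $H=\lfloor8b^2\rfloor+1$ and $W_k=S_{k-H}\cup\dots\cup S_{k+1}$. We claim that
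\begin{equation}\label{window}
\mu(W_k)>\frac1{8b}\qquad\text{for all }k\in J.
\end{equation}
Suppose that this fails for some $k\in J$, and let $k-H<j\le k$. Markov's inequality and Lemma~\ref{flux}(a) give
\[
\PP(f(X)>b^{k+1},\ Y\in S_j)\le e^\epsilon b^{j-k-1}m_j\le m_j/2,
\]
while \eqref{dom} gives $\PP(X\in W_k,\ Y\in S_j)\le m_j/4$. Consequently
\[
\PP(f(X)\le b^{k-H-1},\ Y\in S_j)\ge m_j/4.
\]
For $k-H\le i<k$, summing over $i<j\le k$ shows that $c_i\ge T_i/4$, where $T_i=m_{i+1}+\dots+m_k$. By \eqref{dom} and \eqref{near},
\[
\PP(X\in S_i,\ f(Y)>b^k)\ge p_i-\mu(S_i)T_i\ge\frac{T_i}{4b}-\frac{T_i}{8b}\ge\frac{m_k}{8b}.
\]
The events on the left are $H$ disjoint subsets of $E^\uparrow_{b^k}$. Therefore $Hm_k/(8b)\le c_k\le bm_k$. This contradicts $H>8b^2$ and proves \eqref{window}.

Each point of $D$ lies in $H+2$ of the sets $W_k$. Since $b\ge2$, we get
\[
|J|\le8b(H+2)M\le70b^3M=560e^{6\epsilon}M.
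\]
Finally, $\log b\le1+2\epsilon$.
\end{proof}

\subsection{Existence, uniqueness, and the main estimate}

\begin{thm}[Pointwise estimate]\label{main}
Let $P$ be ergodic and $(M,\alpha)$-dominated, and let $Q$ have relative error at most $\epsilon$. Set
\[
\Delta=\begin{cases}25M\epsilon/\alpha^2&\text{if }\epsilon\le\alpha/25,\\[2pt]
560(1+2\epsilon)e^{6\epsilon}M&\text{if }\alpha=1\text{ and }\epsilon>1/25.\end{cases}
\]
In either case, $Q$ has a unique invariant probability measure $\eta$, and
\begin{equation}\label{point}
e^{-\Delta}\pi\le\eta\le e^{\Delta}\pi.
\end{equation}
Moreover, $Q^n(x,\cdot)\to\eta$ in total variation for $\pi$-a.e.\ $x$.
\end{thm}

\begin{proof}
We use the standard device of restarting the chains. For $0<\theta<1$, let
\[
P_\theta(x,\cdot)=(1-\theta)P(x,\cdot)+\theta\pi,\qquad Q_\theta(x,\cdot)=(1-\theta)Q(x,\cdot)+\theta\pi.
\]
The kernel $P_\theta$ is ergodic with invariant measure $\pi$, and the pair $P_\theta,Q_\theta$ satisfies \eqref{rel}. Taking $A=B=D$ in \eqref{dom} shows that $\alpha\le M$. Since $\pi(A)\le\alpha\pi(A)+1-\alpha$, the kernel $P_\theta$ is $(M,\alpha)$-dominated, with the measure $(1-\theta)\mu+\theta\alpha\pi$.

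The probability measure
\[
\eta_\theta=\theta\sum_{n\ge0}(1-\theta)^n\pi Q^n
\]
is invariant for $Q_\theta$. As $\pi Q^n\le e^{n\epsilon}\pi$, it has a density $f_\theta$ with respect to $\pi$, and we may take $\theta\le f_\theta<\infty$. Lemma~\ref{small} or Lemma~\ref{large} gives $\osc\log f_\theta\le\Delta$. Since $\int f_\theta\,d\pi=1$, it follows that $e^{-\Delta}\le f_\theta\le e^\Delta$ almost everywhere.

Along a sequence $\theta\to0$, the functions $f_\theta$ converge weakly in $L^2(\pi)$ to a probability density $f$ with the same bounds. For bounded measurable $g$, write $Qg(x)=\int g(y)Q(x,dy)$. We can pass to the limit in
\[
\int gf_\theta\,d\pi=(1-\theta)\int(Qg)f_\theta\,d\pi+\theta\int g\,d\pi.
\]
Thus $\eta=f\pi$ is invariant for $Q$ and satisfies \eqref{point}.

If $\pi(A)>0$, then for every $x$,
\begin{equation}\label{irr}
Q^n(x,A)\ge e^{-n\epsilon}P^n(x,A)>0\quad\text{for all large }n.
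\end{equation}
Since $\eta$ and $\pi$ are equivalent, \eqref{irr} shows that $Q$ is $\eta$-irreducible and aperiodic. By \cite[Theorem 1]{Ti}, an $\eta$-irreducible aperiodic kernel that leaves $\eta$ invariant has no other invariant probability measure, and its iterates converge to $\eta$ in total variation from $\eta$-a.e.\ starting point.
\end{proof}

\section{Sensitivity and convergence of slowly mixing Markov chains}

\subsection{Convergence results for Griddy Gibbs sampling}

\begin{thm}[$L^p$-estimate, $1\le p\le\infty$]\label{GG}
Consider an ergodic Gibbs sampler, with $M$ as in Lemma~\ref{gibbsM}, and approximations satisfying \eqref{reli}. The Griddy Gibbs sampler has a unique invariant probability measure $\eta$, and $\hat\eta/\hat\pi$ is bounded above and away from zero almost everywhere on $D$. If $\epsilon=\sum_i\epsilon_i\le1/25$, then
\[
\Big|\log\frac{\hat\eta}{\hat\pi}\Big|\le25M\epsilon\quad\text{a.e.\ on }D,
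\]
and for every $1\le p\le\infty$,
\[
\|\hat\pi-\hat\eta\|_p\le(e^{25M\epsilon}-1)\|\hat\pi\|_p.
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{gibbsM} and Theorem~\ref{main} with $\alpha=1$. By \eqref{point}, $|\hat\eta-\hat\pi|\le(e^\Delta-1)\hat\pi$ almost everywhere.
\end{proof}

\begin{rem}
The existence theorem of \cite{DRB} assumes $0<c\le Q_i\le B$. On the unit cube, this assumption together with $\|P_i-Q_i\|_\infty\le\delta\le c/2$ implies ours, with $\epsilon_i=2\delta/c$ and $M=(B+\delta)^{d-1}$. The next result verifies our hypotheses without using a lower bound $c$.
\end{rem}

\begin{cor}[Error in terms of the grid]\label{grid}
Let $D$ be a cube of side $\ell$, and let $\hat\pi\propto e^{-U}$ on $D$, where $U$ is $L$-Lipschitz in each variable. Divide each axis into cells of length at most $h$. Obtain $Q_i$ by normalizing one of the following approximations of $e^{-U}$ along each coordinate line, and define $\epsilon_0$ accordingly:
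\begin{itemize}
\item[(a)] the function $e^{-\widetilde U}$, where $|\widetilde U-U|\le\delta$ on the line, with $\epsilon_0=2\delta$;
\item[(b)] the piecewise constant interpolant at the midpoints of the cells, with $\epsilon_0=Lh$;
\item[(c)] the piecewise linear interpolant, when $U\in C^2$ and $|\partial_i^2U|\le L_2$, with $\epsilon_0=(L^2+L_2)h^2/3$.
\end{itemize}
If $d\epsilon_0\le1/25$, then
\[
|\log(\hat\eta/\hat\pi)|\le25\,d\,(1+\ell L)^{d-1}\epsilon_0\quad\text{a.e.\ on }D.
\]
\end{cor}

\begin{proof}
The density $P(x,y)$ is bounded away from zero, so \eqref{erg} holds. The Lipschitz condition gives
\[
\frac1{P_i(x)}\ge\int_0^\ell e^{-Ls}\,ds\ge\frac\ell{1+\ell L}.
\]
Thus we may take $M=(1+\ell L)^{d-1}$, and it remains to check \eqref{reli} with $\epsilon_i=\epsilon_0$.

In (a), the function and its integral each change by a factor between $e^{-\delta}$ and $e^\delta$. Case (b) is (a) with $\delta=Lh/2$.

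In (c), the restriction $u$ of $e^{-U}$ to a line satisfies $|u''|\le(L^2+L_2)u$, and it varies by a factor of at most $e^{Lh}$ on each cell. The interpolant therefore differs from $u$ by at most $\xi u$, where $\xi=h^2(L^2+L_2)e^{Lh}/8$. Since $d\ge2$, we have $L^2h^2\le3\epsilon_0\le0.06$. Hence $e^{Lh}\le1.28$ and $\xi\le0.48\,\epsilon_0\le0.01$. After normalization, the relative error is at most $\log\frac{1+\xi}{1-\xi}\le\frac{2\xi}{1-\xi}\le\epsilon_0$.
\end{proof}

\begin{rem}
This class contains exponentially slow chains. On $[0,1]^2$, take
\[
U(x)=L\min\{|x|_\infty,\ |x-(1,1)|_\infty\}.
\]
The two corner squares of side $1/3$ at $(0,0)$ and $(1,1)$ have equal mass, and their complement has mass $O(L^2e^{-L/3})$. A single coordinate update cannot pass from one square to the other, so the stationary flux out of either square is $O(L^2e^{-L/3})$. The relaxation time is thus exponential in $L$. Nevertheless, Corollary~\ref{grid}(b) gives $|\log(\hat\eta/\hat\pi)|\le50L(1+L)h$ as soon as $Lh\le1/50$.
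\end{rem}

\subsection{Other perturbed chains}

\begin{cor}\label{other}
Let $P$ be ergodic. In each of the following cases, $Q$ has a unique invariant probability measure, and \eqref{point} holds with the stated $\Delta$.
\begin{itemize}
\item[(a)] (Several steps.) $P^n$ is $(M,\alpha)$-dominated, \eqref{rel} holds, and $n\epsilon\le\alpha/25$. Here $\Delta=25nM\epsilon/\alpha^2$.
\item[(b)] (Random scan.) $P$ and $Q$ update one uniformly chosen coordinate, using $P_i$ and $Q_i$. For all $i$, \eqref{reli} holds with $\epsilon_i=\epsilon$, and $P_i(x)\le g_i(x_i)$ with $\|g_i\|_1\le B$. Moreover $d\epsilon\le\alpha/25$, where $\alpha=d!/d^d$. Here $\Delta=25dB^{d-1}\epsilon/\alpha$.
\item[(c)] (Inexact Metropolis--Hastings.) $P$ has proposal density $q(x,y)\le g(y)$ with $g$ integrable, and moves with probability at least $a>0$ from every point. The kernel $Q$ uses the same proposal, with acceptance probabilities changed by factors between $e^{-\epsilon}$ and $e^\epsilon$, where $\epsilon\le a/50$. Here $\Delta=50\|g\|_1\epsilon/a^2$.
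\end{itemize}
\end{cor}

\begin{proof}
(a) Apply Theorem~\ref{main} to $P^n$ and $Q^n$, whose relative error is at most $n\epsilon$. If $\eta$ is the unique invariant probability measure of $Q^n$, then $\eta Q$ is also invariant for $Q^n$, so $\eta Q=\eta$. Uniqueness for $Q$ follows from uniqueness for $Q^n$.

(b) The kernel $P^d$ is reversible, and with probability $\alpha$ it performs a full sweep in some order. As in Lemma~\ref{gibbsM}, a sweep in a given order is dominated by a measure of mass at most $B^{d-1}$. Hence $P^d$ is $(\alpha B^{d-1},\alpha)$-dominated, and (a) applies.

(c) Pass to $(I+P)/2$ and $(I+Q)/2$, which have the same invariant measures as $P$ and $Q$. The first is ergodic, reversible and $(\|g\|_1/2,a/2)$-dominated. Let $u,u'\le1$ be the probabilities that $P$ and $Q$ move from a given point. The ratio of the new holding probabilities is
\[
\frac{2-u'}{2-u}\le1+(u-u')^+\le2-e^{-\epsilon}\le e^\epsilon,
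\]
and the same bound holds for its reciprocal. So the two lazy kernels satisfy \eqref{rel}, and Theorem~\ref{main} applies.
\end{proof}

\subsection{Perturbations with an absolute part}

Near a zero of $\hat\pi$, an interpolant may have small absolute error and large relative error. We therefore allow $Q$ to be close in $L^p$ to an intermediate kernel $K$ with small relative error. Only the part $Q-K$ is then multiplied by a non-explicit constant.

In this subsection we use the setting of \eqref{DRB}: $D\subset\RR^d$ has finite volume, $2\le p\le\infty$, $P$ has a density in $L^p(D\times D)$, and $\hat\pi\in L^2(D)$. For a function $H$ on $D\times D$, write $vH(y)=\int v(x)H(x,y)\,dx$. The exponent $p'$ conjugate to $p$ is at most $2$, so H\"older's inequality gives
\begin{equation}\label{holder}
\|vH\|_p\le\|v\|_{p'}\|H\|_p\le c\|v\|_2\|H\|_p\le c'\|v\|_p\|H\|_p,
\end{equation}
where $c,c'$ depend only on $p$ and the volume of $D$. The next lemma adapts the compactness argument of \cite[Lemma 4.2]{DRB} so that it is uniform in $K$.

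\begin{lem}\label{compact}
There is $C_1=C_1(P,p)$ such that $\|v\|_p\le C_1\|v-vK\|_p$ for every Markov kernel $K$ with relative error at most $1$ and every $v\in L^p(D)$ with $\int v=0$.
\end{lem}

\begin{proof}
We first prove the inequality in $L^2$. If it fails, there are such $K_n$ and $v_n\in L^2$ with $\int v_n=0$, $\|v_n\|_2=1$ and $\|v_n-v_nK_n\|_2\to0$. Along a subsequence, the positive and negative parts $v_n^\pm$ converge weakly to functions $w^\pm\ge0$ with $\int w^+=\int w^-$. The map $v\mapsto vP$ is Hilbert--Schmidt, so $v_n^\pm P^m\to w^\pm P^m$ in $L^2$ for each $m\ge1$.

Since $|v_nK_n|\le e\,|v_n|P$ and $\|v_nK_n\|_2\to1$, the common integral of $w^\pm$ is positive. By \eqref{erg}, we can fix $m$ with $\int\min(w^+P^m,w^-P^m)>0$. Now
\begin{align*}
m\|v_n-v_nK_n\|_1&\ge\|v_n\|_1-\|v_nK_n^m\|_1=2\int\min(v_n^+K_n^m,v_n^-K_n^m)\\
&\ge2e^{-m}\int\min(v_n^+P^m,v_n^-P^m).
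\end{align*}
The left side tends to zero and the right side has a positive limit, a contradiction.

For general $p$, \eqref{holder} gives $\|v\|_p\le\|v-vK\|_p+ec\|P\|_p\|v\|_2$. By the $L^2$ case and the finite volume of $D$, the last term is at most a constant times $\|v-vK\|_p$.
\end{proof}

\begin{thm}[Combined estimate]\label{mixed}
There is $C=C(P,p)$ with the following property. Let $K$ have relative error at most $1$ and an invariant probability measure $\zeta$ with $e^{-\Delta}\pi\le\zeta\le e^\Delta\pi$, as provided by Theorem~\ref{main}. Let $Q$ be any transition density with $\|Q-K\|_p\le1/C$ and with an invariant probability density $\hat\eta\in L^2(D)$. Then
\[
\|\hat\pi-\hat\eta\|_p\le\big(e^\Delta-1+Ce^\Delta\|Q-K\|_p\big)\|\hat\pi\|_p.
\]
\end{thm}

\begin{proof}
By invariance and \eqref{holder}, $\hat\pi$ and $\hat\eta$ belong to $L^p$, and hence so does $v=\hat\eta-\hat\zeta$. We have $v-vK=\hat\eta(Q-K)$. With $C=2c'C_1$, Lemma~\ref{compact} and \eqref{holder} give
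\[
\|v\|_p\le\tfrac C2\|Q-K\|_p\big(\|\hat\zeta\|_p+\|v\|_p\big).
\]
Thus $\|v\|_p\le Ce^\Delta\|Q-K\|_p\|\hat\pi\|_p$. Add the bound $\|\hat\zeta-\hat\pi\|_p\le(e^\Delta-1)\|\hat\pi\|_p$.
\end{proof}

The choice $K=P$, $\Delta=0$ needs no domination and gives \eqref{DRB}. The choice $K=Q$ gives the $L^p$-estimate of Theorem~\ref{GG}.

\section{Extension to distributions with non-compact support}

Theorem~\ref{GG} does not require a bounded domain, but a finite grid does. Following \cite[Section 5]{DRB}, we run the sampler for $\pi$ conditioned on $D_t=[-t,t]^d$, and extend $\hat\eta$ by zero. The estimate in \cite[Theorem 5.1]{DRB} contains a constant whose dependence on $t$ is not controlled, so it gives no rate as the cube grows. Corollary~\ref{grid} supplies one.

\begin{thm}[Rate of convergence on $\RR^d$]
Let $\hat\pi=e^{-U}$ with $U\in C^2(\RR^d)$. Suppose that for some $A\ge1$ and $q\ge0$,
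\[
\hat\pi(x)\le Ae^{-|x|/A},\qquad|\partial_iU(x)|^2+|\partial_i^2U(x)|\le A(1+|x|)^{2q}\quad(1\le i\le d).
\]
Use piecewise linear interpolation with $n$ equal cells per axis on $D_t$, where $t=3A\log n$. There are $C$ and $n_0$, depending only on $A,q,d$, such that
\[
\|\hat\pi-\hat\eta\|_p\le C\,\frac{(\log n)^{(q+1)(d+1)}}{n^2}\qquad\text{for all }n\ge n_0\text{ and }1\le p\le\infty.
\]
\end{thm}

\begin{proof}
All implied constants depend only on $A,q,d$. On $D_t$ we have $\ell=2t$, $h=2t/n$ and $L^2+L_2=O(t^{2q})$. Hence $\epsilon_0=O(t^{2q+2}n^{-2})$, and Corollary~\ref{grid}(c) applies for large $n$. It gives
\[
e^{-\Delta}\le\pi(D_t)\,\frac{\hat\eta}{\hat\pi}\le e^\Delta\quad\text{a.e.\ on }D_t,\qquad\Delta=O\big(t^{(q+1)(d+1)}n^{-2}\big).
\]
Therefore
\[
\|\hat\pi-\hat\eta\|_p\le\Big(\frac{e^\Delta}{\pi(D_t)}-1\Big)\|\hat\pi\|_p+\|\hat\pi\mathbf 1_{D_t^c}\|_p.
\]
The tail assumption gives $\pi(D_t^c)=O(t^{d-1}n^{-3})$, and $\hat\pi\le An^{-3}$ outside $D_t$. Every $L^p$ norm is at most the larger of the $L^1$ and $L^\infty$ norms. So the last term is $O(t^{d-1}n^{-3})$, and $\|\hat\pi\|_p\le A$. The result follows.
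\end{proof}

\section{Examples}

\subsection{A Griddy Gibbs sampler that attains the bound}

\begin{thm}[Sharpness]
Let $d,n\ge2$ be integers, let $M=n^{d-1}$, and let $\epsilon>0$. There is a target whose Gibbs kernel is ergodic and satisfies Lemma~\ref{gibbsM} with this $M$, and whose piecewise constant Griddy Gibbs sampler has relative error at most $\epsilon$, such that
\[
\operatorname*{ess\,sup}_D\Big|\log\frac{\hat\eta}{\hat\pi}\Big|\ge\frac{M\epsilon}4,\qquad\|\hat\pi-\hat\eta\|_1\ge\frac{1-e^{-M\epsilon/2}}3.
\]
\end{thm}

\begin{proof}
Divide $[0,1)^{d-1}$ into half-open cubes $C_1,\dots,C_M$ of side $1/n$, numbered back and forth so that consecutive cubes share a face. Let $c$ be a continuous function of period $1$ with mean zero, $|c|\le1$ and $c(1/2)=1$. Choose $\theta\in(0,1)$ with $(1+\theta)/(1-\theta)=e^\epsilon$. For $z\in C_k$, set
\[
\hat\pi(x_1,z)=\begin{cases}\frac12(1-\theta c(x_1)),&k-1\le x_1<k,\\[2pt]
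\frac12(1+\theta c(x_1)),&k\le x_1<k+1,\end{cases}
\]
and let $\hat\pi=0$ elsewhere. The marginal distribution of $z$ is uniform. We interpolate at midpoints, with cells of length $1$ in $x_1$ and of length $1/n$ in the other variables.

For $i\ge2$, the density $P_i$ is constant on each cell of its line. So $Q_i=P_i\le n\mathbf 1_{[0,1)}(x_i)$, which gives the stated $M$. For $z\in C_k$, the density $Q_1$ equals $(1-\theta)/2$ on $[k-1,k)$ and $(1+\theta)/2$ on $[k,k+1)$. Its relative error is at most $\epsilon$.

For both samplers, the law of the next state depends only on the index $k$ of the current cube. Suppose that $x_1\in[k,k+1)$ after the first update, where $1\le k<M$. Then $z$ is confined to $C_k\cup C_{k+1}$. Exactly one of the remaining updates can change the cube, and it selects $C_k$ and $C_{k+1}$ with probabilities $(1+\theta c(x_1))/2$ and $(1-\theta c(x_1))/2$. The index is thus an irreducible aperiodic finite chain, which gives \eqref{erg}.

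Under $Q$, the new $x_1$ is uniform within its cell, so these two probabilities average to $1/2$. The index moves from $k$ to $k\pm1$, when that cube exists, with probability $(1\pm\theta)/4$. Its stationary probabilities $\eta_k$ are therefore proportional to $e^{k\epsilon}$, whereas $\pi$ gives each index probability $1/M$. Hence $\osc\log(\hat\eta/\hat\pi)\ge(M-1)\epsilon\ge M\epsilon/2$, which proves the first inequality. With $m=\lceil M/2\rceil$,
\[
\|\hat\pi-\hat\eta\|_1\ge\sum_{k=1}^{M-m}(\eta_{k+m}-\eta_k)=(1-e^{-m\epsilon})\sum_{k>m}\eta_k.
\]
Since $\eta_k$ increases with $k$, the last sum is at least $(M-m)/M\ge1/3$.
\end{proof}

\subsection{A 2D example with small absolute error}\label{sec:abs}

Divide $[0,1]^2$ into four equal squares. For $0<a,t\le1$, let $\hat\pi$ and $\hat\eta$ be constant on these squares, with values proportional to
\[
\begin{pmatrix}1&a\\a&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1+t&a\\a&1\end{pmatrix},
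\]
and let $P$ and $Q$ be their Gibbs kernels. All conditional densities are at most $2$, and corresponding ones differ by at most $2at$. So $\|P-Q\|_p\le8at$. The masses of the first square differ by
\[
\frac{t(1+2a)}{(2+2a)(2+2a+t)}\ge\frac t{10},
\]
so $\|\hat\pi-\hat\eta\|_p\ge\|\hat\pi-\hat\eta\|_1\ge t/5$.

Letting $t\to0$ shows that the constant in \eqref{DRB} must satisfy $C(\pi)\ge1/(40a)$. Taking $t=1$ and $a\to0$ shows that no bound depending only on $M$ and $\|P-Q\|_p$ can tend to zero with $\|P-Q\|_p$. In contrast, Theorem~\ref{GG} applies with $M=2$ and $\epsilon=2t$. For $t\le1/50$ it gives $|\log(\hat\eta/\hat\pi)|\le100t$, which is the correct order for every $a$.

\subsection{Two finite chains}

The domination must be imposed on the reversed kernel. On $\{0,\dots,N\}$ with $N\ge2$, let $P$ move from $j<N$ to $j+1$ with probability $1/N$, and to $0$ in all other cases. All the measures $P(j,\cdot)$ lie below one measure of mass $2$. Define $Q$ by replacing $1/N$ with $e^{-\epsilon}/N$. Then \eqref{rel} holds, but $\eta(j)/\pi(j)$ is proportional to $e^{-j\epsilon}$, so its logarithm has oscillation $N\epsilon$.

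Exponential growth in $\epsilon$ cannot be removed from the second case of Theorem~\ref{main}. On the same space with $N\ge10$, let $W$ step up with probability $1/3$ and down with probability $2/3$, holding when a step would leave the space. Let $W'$ have these probabilities exchanged. The kernel $W$ is reversible for $\pi(j)\propto2^{-j}$. Put
\[
P=(1-\tfrac1N)\pi+\tfrac1NW,\qquad Q=\tfrac1N\pi+(1-\tfrac1N)W'.
\]
Then $P$ is reversible and $(2,1)$-dominated, and \eqref{rel} holds with $e^\epsilon=2N$. Invariance gives $\eta(j+1)\ge Q(j,j+1)\eta(j)\ge0.6\,\eta(j)$. Hence $\osc\log(\eta/\pi)\ge N\log1.2\ge0.09\,e^\epsilon$.

\section{Conclusion}

The relative error of the invariant density of a Griddy Gibbs sampler is controlled by two quantities: the relative error of the interpolation, and an upper bound on the conditional densities. The estimate is explicit, holds pointwise and hence in every $L^p$, and is sharp up to a universal factor in the exponent for $\epsilon\le1/25$. The same theorem covers other perturbed chains whose time reversal is dominated.

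These results concern the bias at equilibrium. A slowly mixing sampler still needs a long run to reach equilibrium, but slow mixing does not by itself call for a finer grid. We have not determined the best numerical constants, or the best power of $L$ in Corollary~\ref{grid}.

\end{document}
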